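# When conditionally similar tests are optimal among all tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when restricting attention to conditionally similar tests costs no power in the just-identified Gaussian instrumental variables model. For any weighting of a bounded set of alternatives, the best similar test is best among all level-$\alpha$ tests if and only if it ignores the conditioning statistic. Hence, on a compact set of alternatives separated from the null, every similar test that uses this statistic is strictly dominated. For minimax regret, either unconditional, conditionally similar and unrestricted tests all attain the same value, or the three values are distinct. An explicit criterion decides which case holds. The proof continues the critical values of the test into the complex plane.

## 1 Introduction

A test that has the correct size given a sufficient statistic for the nuisance parameter needs no further calibration. Aradillas Fernández (2026) uses this fact to compute approximately minimax regret tests in a scalar instrumental variables experiment. Working within the conditionally similar class avoids the search over null distributions required by Elliott, Müller and Watson (2015) and Aradillas Fernández et al. (2025). The resulting test gains power by letting the conditioning statistic move rejection probability between two tails. We ask for which sets of alternatives this shortcut also solves the problem over all level-$\alpha$ tests.

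We show that, for bounded sets, it does so exactly when conditioning gains nothing. Whenever the conditioning statistic helps to lower maximum regret, a nonsimilar test lowers it further. The same holds for weighted average power (WAP), and it leads to a complete list of the similar tests that are admissible on a finite grid or any other compact set separated from the null. We also obtain a closed-form condition on the range of the first stage under which the Anderson–Rubin test is minimax regret among all tests.

The argument rests on a conflict between two requirements. Optimality makes the two critical values zeros of an entire function of order less than two. Similarity ties them together through the normal distribution function, which has order two. We prove that only constant critical values can meet both. The use of analytic continuation to study similar tests goes back to Linnik (1968), and one step of our proof adapts the argument behind the Denjoy–Carleman–Ahlfors theorem.

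The closest earlier results are favorable to similar tests. Matthes and Truax (1967), Chernozhukov, Hansen and Jansson (2009), Moreira and Moreira (2013) and Montiel Olea (2020) establish admissibility of conditional or WAP-maximizing similar tests. In those results the alternatives accumulate at the null, which forces a dominating test to be similar too. They do not say whether a similar test maximizes WAP, or minimizes maximum regret, among all tests. That comparison has been made numerically in related models, notably by Andrews, Moreira and Stock (2008) and Ketz, McCloskey and Scherer (2025), who find very small differences. To our knowledge, the cases of exact equality have not been characterized before.

## 2 Setup and Results

### 2.1 Testing problem

Let $(\hat\delta,\hat\pi)$ be normal with mean $(\pi\beta,\pi)$ and known, nonsingular variance. The null hypothesis is $\beta=\beta_0$ with $\pi\in\mathbb R$, and the level is $\alpha\in(0,1)$. Let $\sigma_S$ and $\sigma_\pi$ be the standard deviations of $\hat\delta-\beta_0\hat\pi$ and $\hat\pi$, and let $\rho_0$ be their correlation. The statistics

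$$S=\frac{\hat\delta-\beta_0\hat\pi}{\sigma_S},\qquad U=\frac{\hat\pi/\sigma_\pi-\rho_0S}{\sqrt{1-\rho_0^2}}$$

are independent normals with unit variances and means

$$m=\frac{\pi(\beta-\beta_0)}{\sigma_S},\qquad \tau=\frac{\pi/\sigma_\pi-\rho_0m}{\sqrt{1-\rho_0^2}}. \tag{1}$$

We index distributions by $\theta=(m,\tau)$, so the null is the line $m=0$.

Tests are measurable functions $\varphi(s,u)\in[0,1]$, identified when they agree almost everywhere. We compare three classes $\mathcal A_\alpha\supset\mathcal C_\alpha\supset\mathcal S_\alpha$:

- $\mathcal A_\alpha$ contains all tests with $\mathbb E_{(0,\tau)}\varphi\le\alpha$ for every $\tau$.
- $\mathcal C_\alpha$ contains the tests with $\int\varphi(s,u)\,d\Phi(s)=\alpha$ for almost every $u$, where $\Phi$ is the standard normal distribution function. By completeness of $U$, these are all the similar tests.
- $\mathcal S_\alpha$ contains the members of $\mathcal C_\alpha$ that depend on $S$ alone.

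The class $\mathcal S_\alpha$ includes the two one-sided tests. It also includes the *two-tailed tests* $\mathbf 1\{S\notin[\ell,h]\}$, where $\ell<h$ are finite constants with $\Phi(h)-\Phi(\ell)=1-\alpha$.

For $m\ne0$, the unique most powerful test of $(0,\tau)$ against $(m,\tau)$ is one-sided. The three classes therefore share the power envelope $b(\theta)=\Phi(\Phi^{-1}(\alpha)+|m|)$. For a set of alternatives $\Theta$, put

$$\mathcal R(\varphi,\theta)=b(\theta)-\mathbb E_\theta\varphi,\qquad V^{\mathcal A}=\inf_{\varphi\in\mathcal A_\alpha}\sup_{\theta\in\Theta}\mathcal R(\varphi,\theta),$$

and define $V^{\mathcal C}$ and $V^{\mathcal S}$ likewise. Then $V^{\mathcal A}\le V^{\mathcal C}\le V^{\mathcal S}$. The middle value is the one approximated by Aradillas Fernández (2026).

### 2.2 Conditional and unrestricted best responses

For a probability measure $w$ on $\{m\neq0\}$, let

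$$G(s,u)=\int\exp\!\left(ms-\tfrac12m^2+\tau u-\tfrac12\tau^2\right)dw(m,\tau).$$

This function is strictly convex in $s$. By the Neyman–Pearson lemma applied at each $u$, the WAP $\int\mathbb E_\theta\varphi\,dw$ has a unique maximizer $\varphi_w$ over $\mathcal C_\alpha$. It rejects when $G(S,U)$ exceeds its conditional null $1-\alpha$ quantile.

**Proposition 1.** *Suppose that $\int\exp(|m|^p)\,dw<\infty$ for some $p>2$. The following statements are equivalent.*

*(a) $\varphi_w$ maximizes WAP over $\mathcal A_\alpha$.*

*(b) $\varphi_w$ depends on $S$ alone.*

*(c) Either $m$ has a single sign under $w$, or there are $\ell<h$ with $\Phi(h)-\Phi(\ell)=1-\alpha$ and*

$$\mathbb E_w\!\left[e^{-m^2/2}\left(e^{mh}-e^{m\ell}\right)\,\middle|\,\tau\right]=0\quad\text{almost surely.} \tag{2}$$

*In the two cases of (c), $\varphi_w$ is respectively one-sided and two-tailed with cutoffs $\ell,h$.*

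The tail condition holds whenever $m$ is bounded, and it places no restriction on $\tau$. The substantive implication is that (a) implies (b). It follows from the next lemma, in which $\Phi$ is viewed as an entire function.

**Lemma 1.** *Let $c\in(0,1)$ and $\kappa\in[1,2)$. Let $H\not\equiv0$ be entire on $\mathbb C^2$, with*

$$\log|H(s,u)|\le B(1+|s|^\kappa+|u|^2) \tag{3}$$

*for some constant $B$. If $\ell$ and $h$ are holomorphic on a disc and satisfy*

$$H(\ell(u),u)=H(h(u),u)=0,\qquad \Phi(h(u))-\Phi(\ell(u))=c,$$

*then $\ell$ and $h$ are constant.*

The restriction $\kappa<2$ is sharp. The function $H(s,u)=(\Phi(s)-\Phi(u-s))^2-c^2$ satisfies (3) with $\kappa=2$, and it admits solutions with $\ell(u)+h(u)=u$.

### 2.3 Domination and minimax regret

Call two alternatives a *matched pair* if they have the same $\tau$ and values of $m$ with opposite signs. A generic finite grid contains no matched pair.

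**Proposition 2.** *Let $\Theta$ be a compact subset of $\{m\ne0\}$ on which $m$ takes both signs, and let $\varphi\in\mathcal C_\alpha$. If $\varphi$ is one-sided, or if $\varphi$ is two-tailed and $\Theta$ contains a matched pair, then $\varphi$ is admissible in $\mathcal A_\alpha$ against $\Theta$. In every other case there is $\psi\in\mathcal A_\alpha$ with*

$$\min_{\theta\in\Theta}\,(\mathbb E_\theta\psi-\mathbb E_\theta\varphi)>0.$$

For minimax regret, the alternatives may approach the null.

**Proposition 3.** *Let $\Theta$ be a bounded subset of $\{m\neq0\}$ on which $m$ takes both signs. There is a unique minimax regret test $\varphi^{\mathcal S}$ in $\mathcal S_\alpha$, and it is two-tailed. Let $M$ be the set of points in the closure of $\Theta$ at which its regret is largest. If $M$ contains a matched pair, then*

$$V^{\mathcal A}=V^{\mathcal C}=V^{\mathcal S}.$$

*Otherwise,*

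$$V^{\mathcal A}<V^{\mathcal C}<V^{\mathcal S}.$$

Finding $\varphi^{\mathcal S}$ requires only a search over one number, its left-tail probability. The criterion can thus be checked before any weights are optimized.

Propositions 1–3 also hold when $U$ and $\tau$ are vectors, because Lemma 1 can be applied along each line in the space of $u$. They therefore cover any test of one linear restriction on a normal mean with known, nonsingular variance.

## 3 Two illustrations

Consider first the grid of Aradillas Fernández (2026), which has $\alpha=0.05$ and $(m,\tau)\in\{(-1.5,0.5),(2,2)\}$. The computations there place $V^{\mathcal C}$ between $0.0769$ and $0.0776$. The two points are not matched, so $V^{\mathcal A}<V^{\mathcal C}<V^{\mathcal S}$. By Proposition 2, even an exact minimax regret similar test has lower power at both points than some other level-$0.05$ test.

Next consider the Anderson–Rubin test $\mathbf 1\{|S|>z_2\}$, which is uniformly most powerful among unbiased tests (Moreira, 2009). Here $z_1=\Phi^{-1}(1-\alpha)$ and $z_2=\Phi^{-1}(1-\alpha/2)$. Let $m^*$ be the unique positive solution of

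$$\exp\!\left\{(z_2-z_1)\left(\tfrac{z_1+z_2}{2}-m\right)\right\}+\exp(-2z_2m)=1. \tag{4}$$

**Proposition 4.** *Let the alternatives be those with $0<|\beta-\beta_0|\le\bar\beta$ and $\pi_L\le\pi\le\pi_H$, where $\pi_L>0$ and $\bar\beta\pi_L\ge m^*\sigma_S$. If*

$$\frac{\pi_H-\pi_L}{\sigma_\pi}\ge2|\rho_0|\,m^*, \tag{5}$$

*then the Anderson–Rubin test is minimax regret among all level-$\alpha$ tests. If (5) fails, some similar test has smaller maximum regret than the Anderson–Rubin test, and no similar test is minimax regret among all level-$\alpha$ tests.*

At $\alpha=0.05$ we have $m^*\approx1.805$, and the maximum regret of the Anderson–Rubin test is about $0.125$. Conditioning helps, and similarity is costly, precisely when the alternatives confine the first stage to an interval shorter than about $3.61|\rho_0|$ standard errors.

## 4 Conclusion

Against bounded sets of alternatives in the scalar model, conditional similarity is costless only when the optimal similar test makes no use of the conditioning statistic. Our results decide whether there is a loss but do not bound its size, so they are consistent with the small differences found numerically. We leave open whether Proposition 1 holds without its tail condition, which excludes Gaussian weights, and whether it has an analogue with several instruments.

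## Appendix A Proofs of Main Results

### A.1 Proof of Lemma 1

We use two classical estimates.

**The Carleman–Tsuji inequality** (Tsuji, 1959, Theorem III.67; Hayman, 1989, Section 8.1). Let $W$ be an open subset of $\{|z|<T\}$. Let $\vartheta(t)$ be the angle subtended by the longest arc of $W\cap\{|z|=t\}$, with $\vartheta(t)=\infty$ if $W$ contains the whole circle. For $z_0\in W$ with $|z_0|<T/4$, the harmonic measure of $\partial W\cap\{|z|=T\}$ at $z_0$ is at most

$$A\exp\left(-\pi\int_{2|z_0|}^{T/2}\frac{dt}{t\,\vartheta(t)}\right),$$

where $A$ is an absolute constant.

**Hadamard's minimum modulus theorem** (Titchmarsh, 1939, Section 8.7). Let $f\not\equiv0$ be entire of order less than two, with zeros $s_k$. Then $\log|f(s)|\ge-|s|^2$ for all sufficiently large $s$ outside the discs $|s-s_k|\le|s_k|^{-2}$, $|s_k|>1$.

If $\ell$ is constant, so is $h$. We suppose that $\ell$ is not constant and derive a contradiction. Fix $\gamma\in(\kappa,2)$. Constants $C$ may change from line to line, but never depend on the radii $r,\rho$ in the $s$-plane or $t,R,T$ in the $u$-plane.

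Steps 1–3 construct small regions of the $s$-plane in which the continuation of $\ell$ must omit a value. Step 4 shows that entering many such regions requires $H(\cdot,u)$ to have many zeros. Step 5 bounds the number of these zeros, and Step 6 compares the two estimates.

**Step 1: the inverse of $\Phi$.** We have $1-\Phi(s)\sim\Phi'(s)/s$ as $s\to\infty$ in $\operatorname{Re}s\ge0$. Since $\Phi(-s)=1-\Phi(s)$ and $\Phi'$ has no zeros,

$$|\Phi'(s)|\ge C^{-1}(1+|s|)\min\{|\Phi(s)|,|1-\Phi(s)|\},\qquad s\in\mathbb C.$$

Thus, if $\Phi(s)$ traces a path of length $L$ at distance at least $d$ from $\{0,1\}$, then

$$\int(1+|s|)\,|ds|\le CL/d. \tag{6}$$

Lifts of such paths cannot escape to infinity, so $\Phi$ is a covering map over $\mathbb C\setminus\{0,1\}$. This covering is connected and has more than one sheet. Hence no point of a fiber is fixed by all loops.

Let $O$ be a simply connected domain containing exactly one point $j$ of $\{0,1\}$. Each component of $\Phi^{-1}(O\setminus\{j\})$ has either one sheet or infinitely many. Indeed, a component with $k<\infty$ sheets gives an injective holomorphic function $\chi$ on a punctured disc with $\Phi(\chi(\zeta))=j+\zeta^k$. Injectivity excludes an essential singularity at $0$. A pole is excluded because $\Phi$ has no limit at infinity. So the singularity is removable, and $\chi'(0)\neq0$ and $\Phi'\neq0$ give $k=1$.

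**Step 2: cells.** Put $E=\Phi+c$ and $\Gamma=\{s:|E(s)|=3\}$. Along rays strictly closer to the real axis than to the imaginary axis, $E$ tends to $c$ or $1+c$. Along rays strictly closer to the imaginary axis, $|E|\to\infty$. Therefore, for any $\varepsilon>0$, every sufficiently large circle about $0$ meets $\Gamma$ within angle $\varepsilon$ of each of the four diagonal rays.

Given $\xi$ with $|\xi|=3$, join $\xi$ to $0$ and to $1$ by simple polygonal arcs that meet only at $\xi$ and avoid $c$ and $1+c$. Thicken them to open simple polygons $O_0,O_1$ with $\overline{O_j}\cap\{0,1,c,1+c\}=\{j\}$. The loops at $\xi$ in $O_0\setminus\{0\}$ and $O_1\setminus\{1\}$ generate the fundamental group of $\mathbb C\setminus\{0,1\}$. The same polygons have this property for all base points near $\xi$. By compactness, we can take all the polygons from a finite family $\mathcal O$. We can also arrange that the Green function of $O_j$ with pole $j$ is at least a fixed $\delta>0$ at $\xi$.

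A *cell* is a component $D$ of $E^{-1}(O_j)$ for some $O_j\in\mathcal O$. Since $E$ is a covering over $\mathbb C\setminus\{c,1+c\}$, it maps $D$ conformally onto $O_j$. The *center* of $D$ is the point $a\in D$ with $E(a)=j$, and $g_D$ is the Green function of $D$ with pole $a$. Centers form a discrete set, and each point lies in at most $|\mathcal O|$ cells. Any two points of $O_j$ are joined within $O_j$ by a path of bounded length, so (6) gives

$$\operatorname{diam}D\le \frac{C}{1+|s|}\qquad\text{for all }s\in D. \tag{7}$$

**Step 3: omitted values.** Let $Y$ be the normalization of the irreducible component of $\{H=0\}$ that contains the points $(\ell(u),u)$. It is a connected Riemann surface. The two coordinates are nonconstant holomorphic functions $x,y$ on $Y$ with $H(x,y)=0$. The map $(x,y)$ is proper, and it is injective outside a discrete set.

For all but countably many $u$, we have $H(\cdot,u)\not\equiv0$, and the points of $y^{-1}(u)$ are unramified and give distinct zeros of $H(\cdot,u)$. The same holds with the coordinates exchanged. Translating $u$ preserves the form of (3), so we may assume that $u=0$ is not exceptional. Let $s_k$ be the zeros of $H(\cdot,0)$. By Jensen's formula, $O(r^\kappa)$ of them lie in $|s|\le r$.

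A *tract* over a cell $D$ is a component of $x^{-1}(D)$ on which $x$ omits the center of $D$.

*Claim. Every $P\in Y$ with $x(P)\in\Gamma$ lies in a tract over some cell $D$ with $g_D(x(P))\ge\delta$.*

Regard $h$ as a germ on $Y$ with $\Phi(h)=E(x)$. Removing the discrete set where $E(x)\in\{0,1\}$ leaves $Y$ connected, and by Step 1 the germ continues along every path in what remains. Every continuation satisfies $H(h,y)=0$.

Continue $h$ to $P$, obtaining a value $h_0$, and take the polygons $O_0,O_1$ for $\xi=E(x(P))$. For some $j$, a loop in $O_j\setminus\{j\}$ moves $h_0$. By Step 1, the component $\tilde O$ of $\Phi^{-1}(O_j\setminus\{j\})$ containing $h_0$ has infinitely many sheets. It is therefore the universal cover of $O_j\setminus\{j\}$. Let $D$ be the cell over $O_j$ containing $x(P)$, let $a$ be its center, and let $\Omega$ be the component of $x^{-1}(D)$ containing $P$. Conformal invariance gives $g_D(x(P))\ge\delta$.

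Suppose that $x(P_0)=a$ for some $P_0\in\Omega$. Continue $h$ within $\Omega\setminus x^{-1}(a)$ to a point $P_1$ near $P_0$ with $H(\cdot,y(P_1))\not\equiv0$. Its values stay in $\tilde O$. A small loop from $P_1$ around $P_0$ is mapped by $E\circ x$ to a loop with nonzero winding number about $j$. Going around $n=1,2,\ldots$ times therefore gives distinct values $h_n$, and $|h_n|^2=O(n)$ by (6). All of them are zeros of $H(\cdot,y(P_1))$. This is impossible for a nonzero function of order less than two, which proves the claim.

Say that a cell $D$ is *reached by radius $R$* if some tract over $D$ contains a point $P$ with $|y(P)|<R$ and $g_D(x(P))\ge\delta$. Define:

- $q(r,R)$, the number of cells reached by radius $R$ whose center satisfies $|a|\le r$;
- $n(r,t)$, the mean over $|u|=t$ of the number of $P\in Y$ with $y(P)=u$ and $|x(P)|\le r$;
- $W_R=x(\{|y|<R\})$, an open subset of the $s$-plane;
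- $Z_R=\{|s|:s\in W_R\cap\Gamma\}$, a set of radii.

The claim and (7) give, for all large $\rho$ and all $R$,

$$\operatorname{Leb}\big(Z_R\cap[\rho,2\rho]\big)\le C\,q(3\rho,R)/\rho. \tag{8}$$

We also have

$$n(r,t)\le C(r^\kappa+t^2),\qquad r\ge1. \tag{9}$$

To see this, fix $s_*$ with $H(s_*,0)\neq0$. By Jensen's formula, $H(\cdot,u)$ has at most $C(r^\kappa+|u|^2)-\log|H(s_*,u)|$ zeros in $|s|\le r$. The mean of $\log|H(s_*,u)|$ over $|u|=t$ is at least $\log|H(s_*,0)|$.

**Step 4: reaching many cells requires many zeros.** We show that for $r\ge2$, $R\ge1$ and $T\ge8R$,

$$q(r,R)\le Cr^\kappa+C\,\frac{\log(rT)}{\log(T/4R)}\,\sup_{t<T}n(r+1,t). \tag{10}$$

When $|s_k|$ is large, $\Phi$ is injective on the disc $|s-s_k|\le|s_k|^{-2}$, because $\operatorname{Re}\{\Phi'(s)/\Phi'(s_k)\}>0$ there. Such a disc contains at most two centers. By Hadamard's theorem and (7), we can thus discard $O(r^\kappa)$ of the cells counted by $q(r,R)$ so that each remaining cell satisfies

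$$D\subset\{|s-a|<1\},\qquad \log|H(a,0)|\ge-r^2.$$

Fix a remaining cell $D$, and a tract $\Omega$ and point $P$ showing that it is reached. Let $v=g_D\circ x$ on $\Omega$ and $v=0$ elsewhere on $Y$. Since $x$ omits $a$ on $\Omega$, the function $v$ is finite, continuous and subharmonic. Set

$$\Psi_D(u)=\max\{v(Q):y(Q)=u\},$$

with value $0$ on empty fibers. The map $y$ is open, and it is proper on the support of $v$, so $\Psi_D$ is continuous. It is also subharmonic. Indeed, near a maximizing $Q$ we can write $y=y(Q)+\zeta^k$ in a local coordinate $\zeta$, and apply the sub-mean inequality for $v$ on small circles in $\zeta$.

We have $g_D(s)\le\log(1/|s-a|)$. Jensen's formula on $|s-a|<1$ therefore gives

$$\Psi_D(u)\le C(r^2+|u|^2)-\log|H(a,u)|.$$

Hence the mean of $\Psi_D$ over $|u|=2T$ is at most $C(r^2+T^2)$. Since $\Psi_D$ is nonnegative and subharmonic, its maximum over $|u|=T$ is at most three times this mean.

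On the other hand, $\Psi_D(y(P))\ge\delta$ and $|y(P)|<R$. The maximum principle and the Carleman–Tsuji inequality, applied to $\{\Psi_D>0\}\cap\{|u|<T\}$, give

$$\int_{2R}^{T/2}\frac{dt}{t\,\vartheta(t)}\le C\log(rT).$$

Let $\lambda_D(t)\in(0,2\pi]$ be the total angular measure of $\{\Psi_D>0\}$ on $|u|=t$, for $t\ge R$. Then $1/\lambda_D\le1/\vartheta+1/(2\pi)$, so the same bound holds with $\lambda_D$ in place of $\vartheta$. By the Cauchy–Schwarz inequality,

$$\int_{2R}^{T/2}\lambda_D(t)\,\frac{dt}t\ge\frac{\log^2(T/4R)}{C\log(rT)}.$$

Each point lies in at most $|\mathcal O|$ cells, so $\sum_D\lambda_D(t)\le2\pi|\mathcal O|\,n(r+1,t)$. Summing over the remaining cells proves (10).

**Step 5: reaching few distant cells limits the number of zeros.** We show that for all sufficiently large $r$ and all $R$,

$$q(\rho,R)\le\rho^\gamma\ \text{ for all }\rho\ge r\quad\Longrightarrow\quad n(r,t)\le Cr^\kappa\ \text{ for all }t<R. \tag{11}$$

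Assume the condition on the left. Summing (8) over dyadic intervals and using $\gamma<2$ gives

$$\int_{Z_R\cap[r,\infty)}\frac{d\rho}{\rho}\le C.$$

If $\rho\ge r$ is not in $Z_R$, then $W_R$ misses the points of $\Gamma$ on $|s|=\rho$. Since $\pi/\gamma>\pi/2$ and $r$ is large, Step 2 shows that each arc of $W_R$ on this circle subtends an angle of at most $\pi/\gamma$.

Now take $\rho>er$. Let $f$ be the harmonic measure of the circle $|s|=r$ in the open set $W_R\cap\{r<|s|<\rho\}$. Extend $f$ continuously to $W_R$ by the value $1$ on $|s|\le r$ and the value $0$ on $|s|\ge\rho$. The Carleman–Tsuji inequality in the variable $1/s$ gives

$$f(s)\le C(r/|s|)^\gamma. \tag{12}$$

By (12) and the maximum principle, $f(s)\le\eta\log(\rho/|s|)$ for $\rho/e\le|s|\le\rho$, where $\eta=C(r/\rho)^\gamma$.

It follows that $f(s)-\eta\log^+(|s|/\rho)$ is superharmonic on $W_R$. It is harmonic off the two circles, and it attains its maximum on $|s|=r$. Near $|s|=\rho$ it lies below the harmonic function $\eta\log(\rho/|s|)$, with equality on that circle. Thus $\Delta f/(2\pi)\le\eta\sigma$ on $W_R$, where $\sigma$ is the uniform probability measure on $|s|=\rho$.

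For $|u|<R$, let $F(u)=\sum_{y(P)=u}f(x(P))$, counting multiplicity. Properness of $(x,y)$ makes this sum locally finite and continuous, and $\Delta F$ is the image of $\Delta(f\circ x)$ under $y$. Write $\langle\cdot\rangle_t$ for the mean over $|u|=t$. Jensen's formula, first for $F$ and then for $H(s,\cdot)$, gives

$$
\begin{aligned}
\langle F\rangle_t-F(0)
&\le\eta\int\sum_{x(P)=s}\log^+\frac{t}{|y(P)|}\,d\sigma(s)\\
&\le\eta\int\Big(\langle\log|H(s,\cdot)|\rangle_t-\log|H(s,0)|\Big)\,d\sigma(s)\\
&\le C\eta\,(\rho^\kappa+t^2).
\end{aligned}
$$

The last line uses (3) and the fact that $\int\log|H(s,0)|\,d\sigma$ is nondecreasing in $\rho$.

We have $n(r,t)\le\langle F\rangle_t$. By (12) and $\gamma>\kappa$,

$$F(0)\le\sum_k\min\{1,C(r/|s_k|)^\gamma\}\le Cr^\kappa.$$

Finally, $\eta(\rho^\kappa+t^2)\to0$ as $\rho\to\infty$. This proves (11).

**Step 6: choice of scale.** We first recall why $\mathbb C\setminus x(Y)$ is polar, a classical property of entire relations. On $\mathbb C\setminus\{s_k\}_k$, let

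$$\omega(s)=\sup\{-\log|y(P)|:x(P)=s\},$$

with value $-\infty$ off $x(Y)$. Apply the argument used for $\Psi_D$ to $v=\log^+(t/|y|)$, with the coordinates exchanged. It shows that $\max\{\omega,-\log t\}$ is subharmonic for each $t$. Letting $t\to\infty$ shows that $\omega$, which is not identically $-\infty$, is subharmonic. So $\mathbb C\setminus x(Y)$ is polar and has zero length.

Almost every circle about $0$ therefore lies in $x(Y)$, and the increasing union $\bigcup_RZ_R$ contains almost every large radius. By (8), for each large $\rho$ we have $q(3\rho,R)\ge\rho^2/C$ once $R$ is large enough. Hence the nondecreasing function

$$r(R)=\sup\{\rho\ge1:q(\rho,R)>\rho^\gamma\}$$

tends to infinity with $R$.

Taking $T=8R$ in (10) and using (9) gives $q(\rho,R)\le C(\rho^\kappa+R^2)\log(\rho R)$ for $\rho\ge2$. For large $R$, this is less than $\rho^\gamma$ whenever $\rho\ge R^2$. So $r(R)\le R^2$.

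Choose $1<\nu<\nu'<\gamma/\kappa$. There are arbitrarily large $R$ with

$$r(R^\nu)\le r(R)^{\nu'}.$$

Otherwise, iteration from a large $R$ would give $(\nu')^k\log r(R)\le\log r(R^{\nu^k})\le2\nu^k\log R$ for all $k$, which is false.

For such an $R$, put $r=r(R)$ and $T=R^\nu$. Since $2r^{\nu'}>r(T)$, implication (11) applies with $(2r^{\nu'},T)$ in place of $(r,R)$. It gives

$$n(r+1,t)\le n(2r^{\nu'},t)\le Cr^{\kappa\nu'}\qquad\text{for all }t<T.$$

The ratio of logarithms in (10) is bounded because $r\le R^2$. Also $q(r,R)\ge r^\gamma$, by the definition of $r$ and the monotonicity of $q$. Therefore (10) yields

$$r^\gamma\le Cr^{\kappa\nu'}.$$

Since $\kappa\nu'<\gamma$ and $r$ can be arbitrarily large, this is a contradiction. $\square$

### A.2 Proof of Proposition 1

If $m$ has a single sign under $w$, a one-sided test attains the envelope and all three statements hold. Assume that both signs have positive probability. Then, for real $u$, $G(s,u)\to\infty$ as $s\to\pm\infty$.

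We begin with the usual least-favorable-distribution argument (Lehmann, 1952; Krafft and Witting, 1967). For a finite nonnegative measure $\Lambda$ on $\mathbb R$, put

$$K_\Lambda(u)=\int e^{\tau u-\tau^2/2}\,d\Lambda(\tau),\qquad J(\Lambda)=\mathbb E_0(G-K_\Lambda)_++\alpha\Lambda(\mathbb R),$$

where $\mathbb E_0$ is expectation at $\theta=(0,0)$. The WAP of $\varphi$ is $\mathbb E_0[\varphi G]$. For $\varphi\in\mathcal A_\alpha$,

$$\mathbb E_0[\varphi G]\le\mathbb E_0[\varphi\,(G-K_\Lambda)]+\alpha\Lambda(\mathbb R)\le J(\Lambda). \tag{13}$$

The set of all tests is convex and weak-$*$ compact. Sion's (1958) minimax theorem, applied to the middle expression, shows that the largest WAP in $\mathcal A_\alpha$ equals $\inf J$. A minimizing sequence has bounded mass, so it has a vaguely convergent subsequence. Along it, $K_\Lambda$ converges pointwise. By Fatou's lemma, the limit minimizes $J$.

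*(a) implies (b).* Let $\Lambda$ minimize $J$, and put $H=G-K_\Lambda$. Equality in (13) forces $\varphi_w=\mathbf 1\{H>0\}$ almost everywhere, since $H(\cdot,u)$ has at most two real zeros for each real $u$.

Let $\kappa=p/(p-1)\in(1,2)$. For complex $s$ and $u$,

$$|ms|\le|m|^p+|s|^\kappa,\qquad |e^{\tau u-\tau^2/2}|\le e^{|u|^2/2}.$$

So $H$ extends to an entire function satisfying (3).

By conditional similarity, for almost every real $u$ the set $\{s:H(s,u)\le0\}$ is an interval $[\ell(u),h(u)]$ with $\Phi(h(u))-\Phi(\ell(u))=1-\alpha$. Fix one such $u_0$. Strict convexity makes both endpoints simple zeros. The implicit function theorem extends $\ell$ and $h$ holomorphically to a disc around $u_0$, and the identity theorem extends the size equation to that disc.

By Lemma 1 with $c=1-\alpha$, the functions $\ell$ and $h$ are constants. The entire functions $H(\ell,\cdot)$ and $H(h,\cdot)$ then vanish identically. Hence $\varphi_w=\mathbf 1\{S\notin[\ell,h]\}$.

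*(b) implies (c).* At each $u$, the test $\varphi_w$ accepts on a bounded interval at whose endpoints $G(\cdot,u)$ takes equal values. Under (b) this interval is a fixed $[\ell,h]$, so $G(h,u)=G(\ell,u)$ for almost every $u$. Uniqueness of Laplace transforms gives (2).

*(c) implies (a).* Let $\Lambda$ be the $\tau$-marginal of $e^{mh-m^2/2}\,dw$. By (2), $K_\Lambda(u)=G(h,u)=G(\ell,u)$ for all $u$. The similar test $\mathbf 1\{S\notin[\ell,h]\}$ thus equals $\mathbf 1\{G>K_\Lambda\}$ and attains equality throughout (13). It is optimal in $\mathcal A_\alpha$, and by uniqueness it is $\varphi_w$. $\square$

### A.3 Proofs of Propositions 2 and 3

The integrand in (2) has the sign of $m$. This has two consequences.

(i) If $w$ satisfies (2) and is carried by a compact set $\Theta'\subset\{m\neq0\}$, then $\Theta'$ contains a matched pair. Indeed, the $\tau$-marginals of the restrictions of $w$ to $\{m>0\}$ and $\{m<0\}$ have the same null sets, so they cannot be carried by disjoint sets.

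(ii) Given a matched pair and a two-tailed test, some weights on the pair satisfy (2) with that test's cutoffs. By (13), the test is then the unique WAP maximizer in $\mathcal A_\alpha$.

Each of our three classes of tests is convex and weak-$*$ compact. For a continuous function $b_1$ on a compact parameter set, Sion's theorem therefore gives a saddle point of $\int(b_1(\theta)-\mathbb E_\theta\psi)\,dw$, with $\psi$ in the class and $w$ a probability measure. Every minimax test is a best response to the least favorable $w$, and $w$ is carried by the points where that test's loss is largest.

*Proof of Proposition 2.* Each listed test is the unique WAP maximizer for some weights on $\Theta$, by the Neyman–Pearson lemma or by (ii). It is therefore admissible.

Conversely, suppose that no $\psi$ as in the statement exists. With $b_1(\theta)=\mathbb E_\theta\varphi$, the game over $\mathcal A_\alpha$ has value zero, so $\varphi$ maximizes WAP over $\mathcal A_\alpha$ for the least favorable $w$. Since $\varphi$ is similar, it equals $\varphi_w$. By Proposition 1 and (i), it is one of the listed tests. $\square$

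*Proof of Proposition 3.* Regret is continuous in $\theta$, so we may replace $\Theta$ by its closure. No test equals both one-sided tests, so all three values are positive. A similar test has zero regret at $m=0$. Thus a least favorable distribution that forms a saddle point with a similar test is carried by a compact subset of $\{m\neq0\}$. It gives positive probability to both signs, since otherwise a one-sided test would have zero average regret.

In the game over $\mathcal S_\alpha$, the Neyman–Pearson lemma for $S$ alone shows that the best response to such a distribution is unique and two-tailed. This proves the assertions about $\varphi^{\mathcal S}$. The rest follows from three implications.

First, suppose that $M$ contains a matched pair. By (ii), $\varphi^{\mathcal S}$ maximizes WAP over $\mathcal A_\alpha$ for some $w$ on that pair. Hence $V^{\mathcal A}\ge\int\mathcal R(\varphi^{\mathcal S},\theta)\,dw=V^{\mathcal S}$, and the three values coincide.

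Second, suppose that $V^{\mathcal C}=V^{\mathcal S}$. Then $\varphi^{\mathcal S}$ is minimax in $\mathcal C_\alpha$, so $\varphi^{\mathcal S}=\varphi_w$ for a least favorable $w$ carried by $M$. By Proposition 1 and (i), $M$ contains a matched pair.

Third, suppose that $V^{\mathcal A}=V^{\mathcal C}$. A minimax test in $\mathcal C_\alpha$ is then minimax in $\mathcal A_\alpha$, so it maximizes WAP over $\mathcal A_\alpha$ for a least favorable $w$. By Proposition 1 it lies in $\mathcal S_\alpha$. Hence $V^{\mathcal C}=V^{\mathcal S}$. $\square$

### A.4 Proof of Proposition 4

The regret of the Anderson–Rubin test is even in $m$. For $m>0$ it equals

$$\Phi(m-z_1)-\Phi(m-z_2)-\Phi(-m-z_2).$$

Its derivative, divided by $\Phi'(m-z_2)$, is the left side of (4) minus one. This decreases strictly from a positive value to $-1$. So regret is largest exactly at $|m|=m^*$.

Since $\bar\beta\pi_L\ge m^*\sigma_S$, the alternatives include both $m=m^*$ and $m=-m^*$ at every $\pi\in[\pi_L,\pi_H]$. Within $\mathcal S_\alpha$, the Anderson–Rubin test maximizes the average of the powers at $\pm m^*$. It is therefore $\varphi^{\mathcal S}$, and $M$ consists of these alternatives.

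By (1), alternatives with $(m,\pi)=(m^*,\pi_+)$ and $(-m^*,\pi_-)$ have the same $\tau$ if and only if $\pi_+-\pi_-=2\rho_0m^*\sigma_\pi$. Such values exist in $[\pi_L,\pi_H]$ exactly when (5) holds. The result now follows from Proposition 3. $\square$
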